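# REGULAR LAGRANGE MULTIPLIERS FOR BOTTLENECK CONSTRAINTS: A SHORT PROOF OF TRÖLTZSCH'S THEOREM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tröltzsch proved that strongly convex quadratic problems with the pointwise constraints $0\le u\le b$ and $u\le c+Gu$ have a solvable dual problem and Lagrange multipliers in $L^2$, provided that $G$ is non-negative, its adjoint improves integrability, and $b,c$ are uniformly positive and sufficiently integrable. We give a short, elementary proof under weaker assumptions. The mixed constraint is penalized, and the resulting optimality equation is tested once with the control and once with the approximate multiplier. This bounds all approximate multipliers in $L^2$, and one weak limit completes the argument.

**Key words.** Bottleneck constraint, mixed control-state constraint, regular Lagrange multiplier, quadratic penalty, duality.

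**AMS subject classifications.** 49K20, 49N10, 49N15, 90C46

## 1. A class of optimization problems

The subject of this note is the *primal problem*

$$(PP)\qquad \text{minimize}\quad f(u)=\frac12\|Su\|_H^2+\frac\kappa2\|u\|^2+(a,u)$$

over all $u\in L^2(D)$ with

$$u\le c+Gu,\qquad u\le b,\qquad u\ge0 .$$

Such functions $u$ are called *feasible*. Here $D$ is a finite measure space, for instance a bounded measurable subset of $\mathbb R^N$, and $H$ is a real Hilbert space. The data are bounded linear operators $S:L^2(D)\to H$ and $G:L^2(D)\to L^2(D)$, functions $a,b,c\in L^2(D)$, and a number $\kappa>0$.

We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(D)$, and $\|\cdot\|_q$ for the norm of $L^q(D)$. Relations between functions are meant almost everywhere, and $v^\pm=\max\{\pm v,0\}$. The gradient of $f$ is $f'(u)=S^\star Su+\kappa u+a$.

**Examples.** Let $\Omega\subset\mathbb R^N$ be a bounded Lipschitz domain with boundary $\Gamma$, and put $Q=\Omega\times(0,T)$, $\Sigma=\Gamma\times(0,T)$. Problem (PP) is motivated in [11] by control problems with the following state equations.

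(i) *Distributed elliptic control:* $-\Delta y=u$ in $\Omega$ and $y=0$ on $\Gamma$. Here $D=\Omega$ and $Su=Gu=y$.

(ii) *Elliptic boundary control:* $-\Delta y=0$ in $\Omega$ and $\partial_ny+\beta y=u$ on $\Gamma$. Here $D=\Gamma$, $Su=\alpha y$ and $Gu=\gamma y|_\Gamma$.

(iii) *Parabolic boundary control:* $y_t-\Delta y=0$ in $Q$, $\partial_ny+\beta y=u$ on $\Sigma$, and $y(0)=0$. Here $D=\Sigma$, $Su=\alpha y(T)$ and $Gu=\gamma y|_\Sigma$.

The coefficients $\alpha,\beta,\gamma$ are bounded, measurable and non-negative, with $\beta\ne0$ in (ii). Tracking a target $y_\Omega\in H=L^2(\Omega)$ corresponds to $a=-S^\star y_\Omega$.

Duality for bottleneck constraints goes back to continuous linear programming [7], [12]. Parabolic control problems were treated by Bergounioux and Tröltzsch [3] and by Arada and Raymond [1]. The main theorem of Tröltzsch [11, Theorem 3.3] needs neither smallness of $G$ nor invertibility of $I-G$. It asserts that the Lagrange dual of (PP) has a solution in $L^2(D)^3$ under the following hypotheses:

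- $G$ is non-negative.
- For some $r>0$, the adjoint $G^\star$ is bounded from $L^1$ to $L^{1+r}$ and from $L^2$ to $L^{2+r}$.
- $b,c\ge\delta_0>0$ and $b,c\in L^{s'}(D)$, where $s'$ is conjugate to $s=\min\{1+r,2\}$.

The proof in [11] computes the dual functional and modifies a dual optimizing sequence by a pointwise case distinction. It then takes a limit in $L^s$ and returns to $L^2$ by operator interpolation and bootstrapping. A separating hyperplane argument is needed in addition to exclude a duality gap and so identify the dual solution as a multiplier.

Rösch and Tröltzsch [9] carried the duality approach over to semilinear elliptic problems. A second approach, for bounded controls, starts from multipliers in $L^\infty(D)^\star$ given by an abstract Karush–Kuhn–Tucker theorem [1]. In its later form [4], [10], singular parts are removed by the Yosida–Hewitt theorem, and the resulting $L^1$ regularity is improved afterwards.

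Our contribution is a proof that needs none of these steps. It uses weak compactness in $L^2(D)$ and Hölder's inequality, and is given in full in Sections 2 and 3. It also shows that the hypothesis on $G^\star$ in $L^1$ and the condition $b,c\in L^{s'}$ can be dropped, and that $b\ge0$ suffices. Sections 4 and 5 contain by-products.

Several ingredients are known. Deriving multiplier rules from quadratic penalties is a classical idea, see Beltrami [2] and McShane [8]. Hintermüller and Kunisch [6] use it in PDE-constrained optimization under a range space constraint qualification. Bounding multipliers in $L^1$ with the help of a strictly feasible point is standard, see for instance [5, Lemma 3.5]. The plan of passing from $L^1$ to $L^2$ through the smoothing of $G^\star$ comes from [11], and separation of active sets is also exploited in [4], [10]. The simplification comes from penalizing *only* the mixed constraint. The approximate multipliers then lie in $L^2$ from the outset, and those of the mixed constraint and the lower bound are automatically orthogonal. Hence a direct estimate replaces both the modification of the sequence and the bootstrap.

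## 2. The dual problem

For $u\in L^2(D)$ and $\omega=(\mu,\lambda,\nu)\in L^2(D)^3$, put

$$L(u,\omega)=f(u)+(u-Gu-c,\mu)+(u-b,\lambda)-(u,\nu),\qquad g(\omega)=\inf_{v\in L^2(D)}L(v,\omega).$$

As in [11], the *dual problem* is

$$(DP)\qquad \text{maximize}\quad g(\omega)\quad\text{over all }\omega\in L^2(D)^3\text{ with }\omega\ge0,$$

where the inequality is meant componentwise.

**Definition.** *A triple $\bar\omega=(\bar\mu,\bar\lambda,\bar\nu)\ge0$ in $L^2(D)^3$ consists of regular Lagrange multipliers for a solution $\bar u$ of (PP) if*

$$\frac{\partial L}{\partial u}(\bar u,\bar\omega)=0,\qquad(\bar u-G\bar u-c,\bar\mu)=(\bar u-b,\bar\lambda)=(\bar u,\bar\nu)=0 .$$

**Lemma 2.1.** *Let $\bar u$ be feasible, let $\bar\omega\ge0$, and suppose that $f(\bar u)\le g(\bar\omega)$. Then $f(\bar u)=g(\bar\omega)$, $\bar u$ solves (PP), $\bar\omega$ solves (DP), and $\bar\omega$ consists of regular Lagrange multipliers for $\bar u$.*

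*Proof:* If $u$ is feasible and $\omega\ge0$, the three constraint terms in $L(u,\omega)$ are non-positive, so

$$g(\omega)\le L(u,\omega)\le f(u).\tag{2.1}$$

By hypothesis, equality holds throughout (2.1) at $(\bar u,\bar\omega)$. Thus $g(\omega)\le f(\bar u)=g(\bar\omega)\le f(u)$ for all such $u$ and $\omega$, which proves optimality. Since $L(\bar u,\bar\omega)=g(\bar\omega)$, the function $\bar u$ minimizes $L(\cdot,\bar\omega)$, and the derivative vanishes there. Since $L(\bar u,\bar\omega)=f(\bar u)$, each of the three non-positive terms is zero. ∎

## 3. Existence of regular Lagrange multipliers

**Assumptions.**

(A1) *We have $b\ge0$ and $c\ge\delta_0$ for a constant $\delta_0>0$, and $Gu\ge0$ whenever $u\ge0$.*

(A2) *For some $q\in(2,\infty)$, one of the operators $G$, $G^\star$ is bounded from $L^2(D)$ to $L^q(D)$. Its norm is denoted by $c_q$.*

The hypotheses of [11, Theorem 3.3] include (A1) and (A2), with $q=2+r$.

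For $n\in\mathbb N$, consider the problem

$$\text{minimize}\quad f(u)+\frac n2\|(u-Gu-c)^+\|^2\quad\text{over}\quad U=\{u\in L^2(D):0\le u\le b\}.$$

The objective is convex, continuous and coercive, and $U$ is non-empty, closed and convex. Hence there is a minimizer $u_n$. The function $t\mapsto\frac12(t^+)^2$ has the Lipschitz continuous derivative $t^+$, so the objective is differentiable. Its gradient at $u_n$ is

$$p_n=f'(u_n)+\mu_n-G^\star\mu_n,\qquad\text{where}\quad\mu_n=n\,(u_n-Gu_n-c)^+ .\tag{3.1}$$

Put $\lambda_n=p_n^-$, $\nu_n=p_n^+$ and $\omega_n=(\mu_n,\lambda_n,\nu_n)$. Then $\omega_n\in L^2(D)^3$, $\omega_n\ge0$, and

$$f'(u_n)+\mu_n-G^\star\mu_n+\lambda_n-\nu_n=0 .\tag{3.2}$$

Optimality gives $(p_n,v-u_n)\ge0$ for all $v\in U$. Taking $v=b$ where $p_n<0$ and $v=0$ elsewhere, we get $(\lambda_n,b-u_n)+(\nu_n,u_n)\le0$. Both integrands are non-negative, so

$$\lambda_n(b-u_n)=0,\qquad\nu_nu_n=0 .\tag{3.3}$$

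**Lemma 3.1.** *Under (A1) and (A2), the sequences $u_n,\mu_n,\lambda_n,\nu_n$ are bounded in $L^2(D)$.*

*Proof:* We omit the index $n$. Where $\mu>0$, we have $u>c+Gu>0$ by (3.1) and (A1), and therefore $\nu=0$ by (3.3). Thus $\nu$ is orthogonal to both $u$ and $\mu$. Take the inner product of (3.2) with either of these non-negative functions. As $\lambda\ge0$, this gives

$$(\mu,v-Gv)\le-(f'(u),v)\qquad\text{for }v=u\text{ and for }v=\mu.\tag{3.4}$$

(i) *The test function $v=u$.* By (3.1), $\mu\,(u-Gu)\ge\mu c\ge\delta_0\mu$. Also $(f'(u),u)\ge\kappa\|u\|^2-\|a\|\,\|u\|$. Hence (3.4) yields

$$\kappa\|u\|^2+\delta_0\|\mu\|_1\le\kappa\|u\|^2+(c,\mu)\le\|a\|\,\|u\| .\tag{3.5}$$

So $\|u\|\le\|a\|/\kappa$, and $\|\mu\|_1$ and $\|f'(u)\|$ are bounded independently of $n$.

(ii) *The test function $v=\mu$.* Now (3.4) yields

$$\|\mu\|^2\le(G\mu,\mu)+\|f'(u)\|\,\|\mu\| .\tag{3.6}$$

Put $\theta=1-2/q\in(0,1)$. The exponent $q'$ conjugate to $q$ satisfies $1/q'=\theta+(1-\theta)/2$, so $\|\mu\|_{q'}\le\|\mu\|_1^\theta\|\mu\|^{1-\theta}$ by Hölder's inequality. By (A2) and Hölder's inequality again,

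$$(G\mu,\mu)=(G^\star\mu,\mu)\le c_q\|\mu\|\,\|\mu\|_{q'}\le c_q\|\mu\|_1^\theta\,\|\mu\|^{2-\theta}.$$

With (3.6) and step (i), we obtain $\|\mu\|^2\le C(\|\mu\|^{2-\theta}+\|\mu\|)$, where $C$ does not depend on $n$. Both exponents on the right are less than $2$, so $\|\mu\|$ is bounded. By (3.1), $\|p\|$ is then bounded, and so are the norms of $\lambda=p^-$ and $\nu=p^+$. ∎

**Theorem 3.2.** *Assume (A1) and (A2). Then (PP) has a unique solution $\bar u$, (DP) has a solution in $L^2(D)^3$, and the two optimal values are equal. Every solution of (DP) consists of regular Lagrange multipliers for $\bar u$.*

*Proof:* By Lemma 3.1, we may pass to a subsequence with $u_n\rightharpoonup\bar u$ in $L^2(D)$ and $\omega_n\rightharpoonup\bar\omega$ in $L^2(D)^3$. We have

$$\omega_n\ge0,\qquad0\le u_n\le b,\qquad u_n-Gu_n-c\le\mu_n/n,$$

and $\|\mu_n/n\|\to0$. The cone of non-negative functions is weakly closed and $G$ is weakly continuous. Hence $\bar\omega\ge0$ and $\bar u$ is feasible.

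By (3.2), $u_n$ minimizes the convex functional $L(\cdot,\omega_n)$. Using (3.1) and (3.3), we find for every $v\in L^2(D)$ that

$$f(u_n)\le f(u_n)+\frac1n\|\mu_n\|^2=L(u_n,\omega_n)\le L(v,\omega_n).$$

The functional $f$ is weakly lower semicontinuous, and $L(v,\cdot)$ is affine and continuous. Letting $n\to\infty$ therefore gives $f(\bar u)\le L(v,\bar\omega)$. As $v$ is arbitrary, $f(\bar u)\le g(\bar\omega)$.

Lemma 2.1 now applies to $\bar u$ and $\bar\omega$. It applies to every other solution of (DP) as well, since $g$ takes the same value there. Uniqueness of $\bar u$ follows from the strict convexity of $f$. ∎

## 4. Other types of constraints and operators

**4.1. No upper bound.** Theorem 3.2 remains true if the constraint $u\le b$ and its multiplier are deleted. In this case $U=\{u\ge0\}$. In the inequality $(p_n,v-u_n)\ge0$, the choice $v=u_n+p_n^-$ gives $p_n^-=0$, and $v=0$ then gives $\nu_nu_n=0$. The rest of the proof is unchanged, with all terms containing $\lambda_n$ omitted.

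**4.2. Compact operators.** Compactness can replace (A2), and $c$ then need not be bounded away from zero.

**Theorem 4.1.** *Let $G$ be non-negative and compact in $L^2(D)$, and let $b\ge0$ and $c>0$ almost everywhere. Then the conclusions of Theorem 3.2 hold.*

*Proof:* Only the bound on $\|\mu_n\|$ needs a new argument. The proofs of (3.4), (3.6) and the second inequality of (3.5) are unchanged, so $\|u_n\|$, $\|f'(u_n)\|$ and $(c,\mu_n)$ are bounded.

Suppose that $\|\mu_n\|\to\infty$ along a subsequence. We may assume that $m_n=\mu_n/\|\mu_n\|$ converges weakly to some $m\ge0$. Then $(c,m)=0$, so $m=0$, and $\|Gm_n\|\to0$ by compactness. Dividing (3.6) by $\|\mu_n\|^2$ gives the contradiction

$$1\le\|Gm_n\|+\|f'(u_n)\|/\|\mu_n\|\to0 .\qquad∎$$

**4.3. Operators without smoothing.** Assumption (A1) alone does not suffice. Let $D=(0,1)$, $S=0$, $\kappa=1$, and

$$(Gu)(x)=(1-x^{1/3})\,u(x),\qquad c=1,\qquad b=-a=2x^{-1/3}.$$

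Then (A1) holds, the constraints reduce to $0\le u\le x^{-1/3}$, and the solution is $\bar u=x^{-1/3}$. Since $0<\bar u<b$, any multipliers must satisfy $\bar\lambda=\bar\nu=0$. Stationarity then forces $\bar\mu=x^{-2/3}$, which is not in $L^2(D)$.

## 5. Application to the examples (i)–(iii)

In each example, the weak maximum principle shows that $G$ is non-negative. Compactness follows from the standard energy estimates.

**5.1. The elliptic problems (i) and (ii).** The map $u\mapsto y$ is bounded from $L^2(D)$ to $H^1(\Omega)$. The embedding $H^1(\Omega)\to L^2(\Omega)$ and the trace map $H^1(\Omega)\to L^2(\Gamma)$ are compact. Hence $G$ is compact in both cases.

**5.2. The parabolic problem (iii).** The map $u\mapsto y$ is bounded from $L^2(\Sigma)$ to $L^2(0,T;H^1(\Omega))\cap H^1(0,T;H^1(\Omega)')$. By the Aubin–Lions lemma, this space embeds compactly into $L^2(Q)$. The trace inequality

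$$\|y\|_{L^2(\Sigma)}^2\le C\,\|y\|_{L^2(Q)}\,\|y\|_{L^2(0,T;H^1(\Omega))}$$

then shows that $G$ is compact.

By Theorem 4.1, all three problems have regular Lagrange multipliers whenever $b,c\in L^2(D)$, $b\ge0$ and $c>0$. No estimates for partial differential equations with $L^1$ data are needed.
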